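# Paradoxical inhibition of pacemaker neurons – How irregular may the input be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faster inhibitory input can make a pacemaker neuron fire faster. For periodic input this paradox is explained by mode-locking. We ask how much irregularity it survives, for integrate-and-fire pacemakers with a shunting synapse of strength $\varepsilon$. For gamma renewal input with frequency below a fixed large bound, the critical coefficient of variation is asymptotic to $(K_{\max}\varepsilon)^{1/4}$ as $\varepsilon\to0$, with an explicit constant $K_{\max}$. This lies far beyond the loss of locking. Gamma input with coefficient of variation at least $1/2$ is never paradoxical, at any strength or constant frequency. If the input rate may be modulated in time, then the Poisson process is the only stationary ergodic spike train that is free of the paradox for weak synapses.

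## 1 Introduction

In 1964, Perkel, Schulman, Bullock, Moore and Segundo [11] reported that a pacemaker neuron can be accelerated by raising the frequency of a regular train of inhibitory spikes. The graph of output frequency against input frequency falls on the whole, but it contains rising pieces, the *paradoxical segments*. Their explanation is a classical application of circle maps: on such a segment the neuron is locked to its input and has to follow it. Natural spike trains are not periodic, however. Kohn, Freitas da Rocha and Segundo [7] later found that the segments persist in the crayfish when the input is jittered, up to a coefficient of variation of about $0.2$.

The theory of this irregular case is much less complete. Jäger [6] showed that large classes of integrate-and-fire models have a unique firing frequency under ergodic forcing. So the graph exists, but its shape is left open. Oscillators driven by random pulse trains, or by periodic trains and noise, have been studied through transfer operators and simulation [4, 10, 15]. Models in which each input resets the neuron completely admit explicit computations [5], and the frequency shift caused by weak noise has been expanded formally to second order [3]. Rigorous results on the parameter dependence of random rotation numbers include [2, 9]. To our knowledge, none of this work decides *which input statistics admit paradoxical segments*. This is the question we address.

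The membrane potential $V\in[0,1)$ evolves according to
$$\dot V=F(V),\qquad V(t^+)=0\ \text{ if }V(t)=1, \tag{1.1}$$
where $F\in C^1([0,1])$ is strictly positive. We choose the unit of time so that the free neuron has period one. Each input spike causes a jump
$$V\mapsto(1-\varepsilon)V,\qquad 0<\varepsilon<1. \tag{1.2}$$
This is *shunting* inhibition, with reversal potential equal to the reset potential. The *phase* of the neuron is $x=H(V)=\int_0^V dv/F(v)$, and its *phase response curve* is
$$Z(x)=V/F(V),\qquad V=H^{-1}(x),\quad x\in[0,1).$$
We extend $Z$ periodically, denote its mean by $\bar Z$, and put $\hat Z(k)=\int_0^1Z(x)e^{-2\pi ikx}dx$.

By a *spike train* we mean a simple, stationary and ergodic point process $N$ on $\mathbb R$ with intensity one. The input of frequency $\lambda$ consists of the times $t/\lambda$ with $t\in N$. The resulting asymptotic firing frequency is denoted by $\nu(\lambda)$ (see Section 2). A paradoxical segment is an interval on which $\nu$ is strictly increasing.

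The standard model of a jittered train is a renewal process whose intervals $T$ have mean one and variance $\sigma^2$, so that $\sigma$ is the coefficient of variation. We call a family of such laws, indexed by $\sigma\in(0,1/2]$, *regular* if their densities are continuous and positive on $(0,\infty)$, if
$$\mathbb E|T-1|^3=o(\sigma^2)\qquad\text{as }\sigma\to0, \tag{1.3}$$
and if $\varphi(\omega)=\mathbb Ee^{-i\omega T}$ and $\psi(\omega)=\mathbb E\,Te^{-i\omega T}$ satisfy
$$|\varphi(\omega)|,\ |\psi(\omega)|\le\frac1{1+c_0\sigma^2\omega^2} \tag{1.4}$$
with $c_0>0$ independent of $\sigma$ and $\omega$. The gamma laws form a regular family. For them, $\mathbb E(T-1)^4=O(\sigma^4)$ and $|\psi|\le|\varphi|=(1+\sigma^4\omega^2)^{-1/(2\sigma^2)}$, so Bernoulli's inequality gives $c_0=1/2$.

For $\lambda>0$ let
$$K(\lambda)=\frac{2\lambda^3}{\pi^2\bar Z}\sum_{k\ge1,\ k/\lambda\in\mathbb Z}\frac{|\hat Z(k)|^2}{k^2}, \tag{1.5}$$
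and put $K(0)=0$.

**Theorem 1.1.** *Suppose the input is a renewal process with interval law from a fixed regular family. Then $\nu$ is continuously differentiable, and the following holds for every $c>0$.*

*(a) Let $J\subset(0,\infty)$ be a bounded interval with $K<c$ on its closure. Then there is $\varepsilon_0>0$ such that $\nu'<0$ on $J$ whenever $\varepsilon<\varepsilon_0$ and $\sigma^4\ge c\varepsilon$.*

*(b) Let $J\subset(0,\infty)$ be an open interval containing a point where $K>c$. Then there is $\varepsilon_0>0$ such that $J$ contains a paradoxical segment whenever $\varepsilon<\varepsilon_0$ and $\sigma^4\le c\varepsilon$.*

The function $K$ vanishes at irrational points, and $K(q/\ell)=K(q)/\ell^3$ for coprime $q,\ell$. Since $Z$ is $C^1$ apart from one jump, $|k\hat Z(k)|$ tends to a positive limit. Hence $K$ is positive at all positive rationals, $K(q)=O(1/q)$, and $K$ attains its maximum $K_{\max}$ at an integer. On any fixed, sufficiently large range $(0,\lambda_{\max})$, the paradox therefore disappears at
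$$\sigma=(1+o(1))\,(K_{\max}\,\varepsilon)^{1/4}\qquad(\varepsilon\to0). \tag{1.6}$$
The constant is the same for all regular families. At this level of jitter, the density of the phase at which input spikes arrive is $1+O(\sqrt\varepsilon)$ by Proposition 4.1. Thus the paradox outlives the locking that is used to explain it.

For the perfect integrator $F\equiv1$ we have $Z(x)=x$ and $K(q)=1/(90q)$. The threshold is then asymptotic to $(\varepsilon/90)^{1/4}$, an expression that exceeds $0.1$ already for $\varepsilon=0.01$. For the leaky model $F(V)=P(I-V)$, with $P>0$ and $I=(1-e^{-P})^{-1}$, we have $Z(x)=(e^{Px}-1)/P$ and
$$K(q)=\frac{2q\,(e^P-1)^2}{\pi^2(e^P-1-P)}\sum_{j\ge1}\frac1{j^2(P^2+4\pi^2j^2q^2)} .$$

Strong synapses cannot push the threshold arbitrarily far.

**Theorem 1.2.** *Suppose the input is a gamma renewal process with $\sigma\ge1/2$. For $\lambda<\lambda'$, the trains of frequencies $\lambda$ and $\lambda'$, both started with a spike at time zero, can be coupled so that the first is a subset of the second. Consequently $\nu$ is non-increasing on $(0,\infty)$ for every $F$ and every $\varepsilon\in(0,1)$.*

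The coupling does not involve the neuron. It therefore excludes the paradox in any model in which additional input spikes cannot raise the firing frequency. The value $1/2$ is exact for the coupling criterion of Section 5, but we do not claim that it is the least value excluding the paradox. We also leave open whether Theorem 1.1(a) extends to unbounded $J$.

Finally, we allow the input frequency to vary in time. A *rate profile* is a periodic step function $\lambda:\mathbb R\to[0,\infty)$. With $\Lambda(t)=\int_0^t\lambda$, the corresponding input has $N((\Lambda(t),\Lambda(t')])$ spikes in $(t,t']$. Let $\nu[\lambda]$ be the asymptotic expected number of output spikes per unit time. In this setting we can treat all spike trains, renewal or not.

**Theorem 1.3.** *Fix $F$ and a spike train $N$.*

*(a) If $N$ is Poisson, then $\lambda\le\tilde\lambda$ implies $\nu[\tilde\lambda]\le\nu[\lambda]$, for all rate profiles and all $\varepsilon$.*

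*(b) If $N$ is not Poisson, then for every sufficiently small $\varepsilon$ there are rate profiles $\lambda\le\tilde\lambda$ of the same period with $\nu[\tilde\lambda]>\nu[\lambda]$.*

The profiles constructed for (b) depend on $\varepsilon$ and consist of short pulses.

## 2 Periodic inhibition revisited

We first pass to the phase variable. An input spike acts on it by
$$g(x)=H\big((1-\varepsilon)H^{-1}(x)\big),\qquad x\in[0,1),$$
and we extend $g$ by $g(x+1)=g(x)+1$. This map is strictly increasing and right-continuous, fixes the integers, and satisfies $g\le\mathrm{id}$. Its image omits the *gap* $[g(1^-),1)$ and its integer translates.

Let $a=\mathrm{id}-g$ be the delay caused by a spike. Taylor's formula and $g'(x)=(1-\varepsilon)F(V)/F((1-\varepsilon)V)$ give
$$|a-\varepsilon Z|\le C\varepsilon^2,\qquad|a'|\le C\varepsilon\qquad\text{on }[0,1). \tag{2.1}$$
Throughout, $C$ denotes constants that depend only on $F$ and $c_0$.

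Let $X(t)$ be the phase at time $t$ plus the number of output spikes in $(0,t]$. It grows at unit speed and jumps to $g(X)$ at input spikes. The maps $X(0)\mapsto X(t)$ are monotone, commute with integer translations, and satisfy $\lfloor X(0)\rfloor\le X(t)\le X(0)+t$. For a cocycle with these properties over an ergodic flow, $X(t)/t$ converges almost surely to a constant independent of $X(0)$; see [6, Theorem 3.1] and also [8]. This constant is $\nu(\lambda)$.

For renewal input, put $s=1/\lambda$. The values of $X$ just before successive input spikes obey
$$Y_{n+1}=g(Y_n)+sT_{n+1}, \tag{2.2}$$
where the $T_n$ are independent copies of $T$. By the law of large numbers, $Y_n/n$ converges almost surely and in mean, for any initial value, to the fibred rotation number $\rho(s)=s\,\nu(1/s)$.

Suppose for a moment that $T\equiv1$. If $s-1$ is a value of $a$, then (2.2) has a fixed point modulo one. Hence $\rho(s)=1$ and $\nu(\lambda)=\lambda$. This is the classical paradoxical segment, and its width is of order $\varepsilon$.

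The following informal picture explains the exponent in (1.6); it is not used in the proofs. Under jitter, the phase diffuses with variance of order $\sigma^2$ per step, against a restoring drift of order $\varepsilon$. Locking is lost when $\sigma^2\gg\varepsilon$, but the phase density still deviates from one by about $\varepsilon/\sigma^2$. This changes $\nu$ by $\varepsilon^2/\sigma^2$ across a resonance of width $\sigma^2$. The resulting slope $\varepsilon^2/\sigma^4$ competes with the background slope $-\varepsilon\bar Z$, and the two balance when $\sigma^4$ is of order $\varepsilon$.

## 3 The derivative of the fibred rotation number

In this section and the next, $T$ belongs to a regular family. Let $\gamma(y)=\inf\{x:g(x)\ge y\}$. This continuous map inverts $g$ and collapses each gap to an integer. It satisfies
$$\gamma(y)\le x\iff y\le g(x). \tag{3.1}$$

On $\mathbb T^1=\mathbb R/\mathbb Z$, consider the two Markov chains
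$$y\mapsto g(y)+sT\qquad\text{and}\qquad y\mapsto\gamma(y)-sT .$$
The density of $sT$ modulo one is bounded below by a positive constant and depends continuously on $s$ in $L^1$. By Doeblin's contraction argument, the chains have unique stationary densities $p^+$ and $p^-$, which depend continuously on $s$ in $L^1$.

We identify densities with measures and put $m^+=g_*p^+$ and $m^-=\gamma_*p^-$. With $\varphi_k=\varphi(2\pi ks)$ and $\psi_k=\psi(2\pi ks)$, stationarity reads
$$\hat p^+(k)=\varphi_k\,\hat m^+(k),\qquad\hat p^-(k)=\overline{\varphi_k}\,\hat m^-(k). \tag{3.2}$$
Taking the stationary mean of the increments in (2.2) gives
$$\rho(s)=s-\int a\,p^+ . \tag{3.3}$$

**Proposition 3.1.** *The function $\nu$ is continuously differentiable, and*
$$\nu'(\lambda)=-\int a\,p^+-s\sum_{k\ne0}\psi_k\,\hat m^+(k)\,\overline{\hat m^-(k)} . \tag{3.4}$$

**Remark 3.2.** The increment formula (3.6) below is due to Duarte, Gorodetski and Kleptsyn [2, Theorem 2.4] in the case of random circle homeomorphisms. Our map $g$ is discontinuous, so we include a direct proof.

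*Proof of Proposition 3.1.* Fix $s$. Let $h$ be a right-continuous distribution function of the periodic lift of $m^-$ to $\mathbb R$. Then $h-\mathrm{id}$ is periodic and bounded, and $y\mapsto\mathbb Eh(y+sT)$ is a distribution function of the lift of $p^-$. By (3.1), we have $m^-((x,x'])=p^-((g(x),g(x')])$. Hence $\mathbb Eh(g(x)+sT)-h(x)$ does not depend on $x$. Summing along (2.2) identifies the constant:
$$\mathbb Eh(g(x)+sT)-h(x)=\rho(s). \tag{3.5}$$

Now run (2.2) with another parameter $s'$, starting from its stationary density $p^+_{s'}$. The increments $h(Y_{n+1})-h(Y_n)$ all have the same mean. This mean is $\rho(s')$, because $h-\mathrm{id}$ is bounded. Subtracting (3.5), we obtain
$$\rho(s')-\rho(s)=\int\mathbb E\big[h(y+s'T)-h(y+sT)\big]\,dm^+_{s'}(y). \tag{3.6}$$

For $k\neq0$, the $k$-th Fourier coefficient of $h-\mathrm{id}$ is $\hat m^-(k)/(2\pi ik)$. Therefore, for $r>0$,
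$$\frac{\partial}{\partial r}\mathbb Eh(y+rT)=1+\sum_{k\ne0}\overline{\psi(2\pi kr)}\,\hat m^-(k)\,e^{2\pi iky},$$
where (1.4) justifies termwise differentiation. We insert this into (3.6), divide by $s'-s$, let $s'\to s$ and take complex conjugates. This yields
$$\rho'(s)=1+\sum_{k\ne0}\psi_k\,\hat m^+(k)\,\overline{\hat m^-(k)},$$
which is continuous in $s$ by dominated convergence. Since $\nu'(\lambda)=\rho(s)-s\rho'(s)$, the formula (3.4) follows from (3.3). ∎

## 4 The limit of weak inhibition

The aim of this section is to prove Theorem 1.1. We assume $\varepsilon\le1/2$. For $k\ne0$ let $D_k^\pm=\hat m^\pm(k)-\hat p^\pm(k)$. Then (3.2) becomes
$$\hat m^+(k)=\frac{D_k^+}{1-\varphi_k},\qquad\hat m^-(k)=\frac{D_k^-}{1-\overline{\varphi_k}} . \tag{4.1}$$
With $z_k=4\pi^2c_0k^2s^2\sigma^2$, assumption (1.4) gives
$$\frac{|\varphi_k|}{|1-\varphi_k|}\le\frac1{z_k},\qquad\frac{|\psi_k|}{|1-\varphi_k|^2}\le\frac1{z_k}+\frac1{z_k^2}. \tag{4.2}$$

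**Proposition 4.1.** *There is $\beta_0>0$ such that if $\beta:=\varepsilon\lambda^2/\sigma^2\le\beta_0$, then $\|p^\pm-1\|_\infty\le C\beta$ and, for all $k\neq0$,*
$$|D_k^\pm|\le C\varepsilon,\qquad\big|D_k^\pm\mp2\pi ik\,\varepsilon\hat Z(k)\big|\le C\varepsilon(\beta+k^2\varepsilon). \tag{4.3}$$

*Proof.* We first show that, in total variation norm,
$$\|g_*u-u\|+\|\gamma_*u-u\|\le C\varepsilon\big(\|u\|_\infty+\|u'\|_1\big) \tag{4.4}$$
for every absolutely continuous function $u$ on $\mathbb T^1$. The measure $\gamma_*u$ consists of the density $(u\circ g)\,g'$ and an atom at zero, whose mass is the integral of $u$ over the gap. By (2.1), the gap has length at most $C\varepsilon$, we have $|g'-1|\le C\varepsilon$, and
$$\int_0^1|u(g(x))-u(x)|\,dx\le\int_0^1\!\int_{x-C\varepsilon}^x|u'(y)|\,dy\,dx=C\varepsilon\|u'\|_1 .$$
The measure $g_*u$ has density $(u\circ\gamma)\,\gamma'$. Here $|\gamma-\mathrm{id}|\le C\varepsilon$, while $\gamma'=0$ on the gap and $|\gamma'-1|\le C\varepsilon$ off the gap. So the same estimates apply, and (4.4) follows.

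By (1.4) and (3.2), the densities $p^\pm$ have derivatives in $L^2$. Put $b=\|(p^\pm)'\|_2$, so that $\|p^\pm-1\|_\infty\le b$. From (4.4) we get $|D_k^\pm|\le C\varepsilon(1+b)$. Parseval's identity, together with (3.2), (4.1) and (4.2), then gives
$$b^2\le\sum_{k\ne0}\frac{4\pi^2k^2|D_k^\pm|^2}{z_k^2}\le C\beta^2(1+b)^2 .$$
For small $\beta$ this implies $b\le C\beta$, which proves the first two assertions.

Applying (4.4) to $u=p^\pm-1$ shows that $D_k^\pm$ changes by at most $C\varepsilon\beta$ if $p^\pm$ is replaced by the constant density $1$. The $k$-th Fourier coefficient of $g_*1$ is
$$\int_0^1e^{-2\pi ik(x-a(x))}dx=2\pi ik\,\hat a(k)+O(k^2\varepsilon^2).$$
By (3.1), $\gamma_*1$ is the Stieltjes measure $dg=dx-da$, whose $k$-th coefficient is $-2\pi ik\,\hat a(k)$. Now use (2.1). ∎

From now on we consider sequences of parameters $(\varepsilon,\sigma,\lambda)$ and omit their index.

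**Proposition 4.2.** *Suppose that $\varepsilon\to0$, $\sigma^2/\varepsilon\to\infty$ and $\lambda\to\lambda_*\in[0,\infty)$. Then*
$$\frac{\nu'(\lambda)}{\varepsilon}=-\bar Z+o(1)+\frac{\varepsilon}{\sigma^4}\,S \tag{4.5}$$
*with a bounded real sequence $S$. If $\sigma\to0$, then $\limsup|S|\le\bar ZK(\lambda_*)$. If in addition $\lambda\equiv\lambda_*$, then $S\to\bar ZK(\lambda_*)$.*

*Proof.* We have $\beta\to0$, so $\int ap^+=\varepsilon(\bar Z+o(1))$. By (3.4) and (4.1), the formula (4.5) holds with
$$S=\sum_{k\ne0}B_k,\qquad B_k=-\frac{D_k^+\overline{D_k^-}}{\varepsilon^2}\cdot\frac{s\sigma^4\psi_k}{(1-\varphi_k)^2}.$$
By (4.2) and (4.3),
$$|B_k|\le C\big(\sigma^2\lambda k^{-2}+\lambda^3k^{-4}\big).$$
This proves that $S$ is bounded and settles the case $\lambda_*=0$. It also allows us to take limits term by term.

Let $\lambda_*>0$ and $\sigma\to0$, and fix $k$. By (4.3), $-D_k^+\overline{D_k^-}/\varepsilon^2\to4\pi^2k^2|\hat Z(k)|^2$. By (1.3),
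$$\varphi_k=e^{-2\pi iks}\big(1-2\pi^2k^2s^2\sigma^2+o(\sigma^2)\big),\qquad\psi_k=e^{-2\pi iks}+o(1).$$
If $k/\lambda_*\notin\mathbb Z$, then $1-\varphi_k$ stays away from zero, and $B_k\to0$. If $k/\lambda_*\in\mathbb Z$, then $|1-\varphi_k|\ge1-|\varphi_k|$ gives
$$\limsup|B_k|\le\frac{\lambda_*^3|\hat Z(k)|^2}{\pi^2k^2}.$$
If moreover $\lambda\equiv\lambda_*$, then $e^{-2\pi iks}=1$, and $B_k$ converges to the right-hand side. Summing over $k$ and comparing with (1.5) completes the proof. ∎

This expansion is not available when $\sigma^2=O(\varepsilon)$. In that regime we pass to a diffusion limit.

**Proposition 4.3.** *Let $J$ be an open interval containing a point $\lambda_*$ with $K(\lambda_*)>0$. There is no sequence with $\varepsilon\to0$ and $\sigma^2/\varepsilon\to D<\infty$ along which $\nu$ is non-increasing on $J$.*

*Proof.* Suppose there is such a sequence. Write $s_*=1/\lambda_*=\ell/q$ in lowest terms. By (2.1) and (3.3), the functions
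$$A(s)=\frac{1-\nu(1/s)}{\varepsilon}=\frac1s\int Z\,p_s^++O(\varepsilon)$$
are non-increasing on a fixed neighbourhood of $s_*$.

Note that $g\to\mathrm{id}$ uniformly and $T\to1$ in probability. So if $s\to s_0$, then every weak limit of $p^+_s$ is invariant under the rotation by $s_0$. For irrational $s_0$ the limit is Lebesgue measure, and therefore $A(s_0)\to\bar Z/s_0$. By monotonicity, $A(s)\to\bar Z/s_*$ whenever $s\to s_*$. We choose
$$s=s_*+L\varepsilon,\qquad L=1+\sup Z,$$
and conclude that
$$\int Z\,p_s^+\to\bar Z . \tag{4.6}$$

Along a subsequence, $p_s^+$ converges weakly to a probability measure $u$, which is invariant under translation by $1/q$. We may also assume that $Zp_s^+$ converges to $\zeta u$, where $0\le\zeta\le\sup Z$ and $\zeta=Z$ except possibly at zero.

Let $\chi$ be smooth and $1/q$-periodic. Stationarity gives
$$\int\mathbb E\big[\chi(x+\Delta)-\chi(x)\big]\,p_s^+(x)\,dx=0,\qquad\Delta=L\varepsilon-a(x)+s(T-1).$$
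Uniformly in $x$, we have
$$\mathbb E\Delta=\varepsilon(L-Z(x))+O(\varepsilon^2),\qquad\mathbb E\Delta^2=s^2\sigma^2+O(\varepsilon^2),\qquad\mathbb E|\Delta|^3=o(\varepsilon).$$
Expanding $\chi$, dividing by $\varepsilon$ and passing to the limit, we obtain
$$\int\big[(L-\zeta)\chi'+d\,\chi''\big]\,du=0,\qquad d=s_*^2D/2 .$$
Since $u$ is invariant, we may replace $\zeta$ by its average $\zeta_q$ over the translations by multiples of $1/q$. The identity then holds for every smooth $\chi$ on $\mathbb T^1$, as one sees by averaging $\chi$. Thus, in the sense of distributions,
$$(L-\zeta_q)\,u-d\cdot u'=v \tag{4.7}$$
for some constant $v$.

If $d=0$, then $u$ has the density $v/(L-\zeta_q)$. If $d>0$, then $u'$ is a finite measure, so $u$ has a bounded density, which by (4.7) is Lipschitz. In both cases $u$ has no atoms, and we may replace $\zeta_q$ by the corresponding average $Z_q$ of $Z$. Integrating (4.7) and using (4.6) gives $v=L-\bar Z>0$.

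The density $u$ is bounded away from zero. This is clear if $d=0$. If $d>0$, then near a zero of $u$ we would have $u'\le-v/(2d)$ almost everywhere, which contradicts $u\ge0$. We may therefore divide (4.7) by $u$ and integrate, which yields
$$L-\bar Z=v\int_0^1\frac{dx}{u(x)} .$$
Hence $\int1/u=1=\int u$. This is the equality case of the Cauchy–Schwarz inequality, so $u\equiv1$. By (4.7), $Z_q$ is constant almost everywhere. This means that $\hat Z(k)=0$ for all non-zero multiples $k$ of $q$, contradicting $K(\lambda_*)>0$. ∎

*Proof of Theorem 1.1.* Differentiability was shown in Proposition 3.1.

(a) If the assertion fails, there is a sequence with $\varepsilon\to0$, $\sigma^4\ge c\varepsilon$, $\lambda\in J$ and $\nu'(\lambda)\ge0$. We may assume that $\sigma$ converges and that $\lambda\to\lambda_*\in\bar J$. Since $\sigma^2/\varepsilon\to\infty$, Proposition 4.2 applies. If $\lim\sigma>0$, then $\nu'(\lambda)/\varepsilon\to-\bar Z<0$. If $\sigma\to0$, then
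$$\limsup\nu'(\lambda)/\varepsilon\le\bar Z\big(K(\lambda_*)/c-1\big)<0 .$$
Both cases contradict $\nu'(\lambda)\ge0$.

(b) Choose $\lambda_*\in J$ with $K(\lambda_*)>c$. As $\nu'$ is continuous, it suffices to show that it is positive somewhere in $J$. If this fails, there is a sequence with $\varepsilon\to0$, $\sigma^4\le c\varepsilon$ and $\nu'\le0$ on $J$. Then $\sigma\to0$, and Proposition 4.3 forces $\sigma^2/\varepsilon\to\infty$. Now Proposition 4.2 gives
$$\liminf\nu'(\lambda_*)/\varepsilon\ge\bar Z\big(K(\lambda_*)/c-1\big)>0,$$
a contradiction. ∎

## 5 Construction of the coupling

A function on $(0,\infty)$ is *completely monotone* (CM) if it is the Laplace transform of a positive measure on $[0,\infty)$. It is a *Bernstein function* if it is non-negative and has CM derivative. We use the following standard facts [13]. Products, positive mixtures and exponentials of CM functions are CM. If $f$ is CM and $b$ is a positive Bernstein function, then $f\circ b$ is CM.

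Embeddings of regenerative sets are governed by the complete monotonicity of a quotient of Laplace exponents, as was shown by Bertoin [1]. The next statement applies this idea to dilations. We give the elementary proof for renewal processes.

**Proposition 5.1.** *Let $T>0$ be a random variable with Laplace transform $\mathcal L$, and suppose that*
$$G(z)=\frac{-z\mathcal L'(z)}{1-\mathcal L(z)}$$
*is CM. Then for $s>s'>0$, the renewal process with intervals distributed as $sT$ can be realised as a subset of the one with intervals distributed as $s'T$, both starting at zero.*

*Proof.* The function
$$\frac{1-\mathcal L(sz)}{1-\mathcal L(s'z)}=\exp\int_{s'}^sG(rz)\,\frac{dr}r$$
is CM and tends to one as $z\to\infty$. It is therefore the Laplace transform of $\delta_0+\xi$, for a positive measure $\xi$ on $(0,\infty)$. If $\mu$ and $\mu'$ denote the laws of $sT$ and $s'T$, this says that
$$(\delta_0+\xi)*\mu'=\mu+\xi . \tag{5.1}$$
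Let $f:(0,\infty)\to[0,1]$ be a version of $d\mu/d(\mu+\xi)$. Run the $\mu'$-renewal process from a marked point at zero. Using independent coins, mark each new point with probability $f(t)$, where $t$ is its distance from the last marked point.

Let $\tilde\xi$ be the mean measure of the points strictly between zero and the next marked point. It is locally finite and satisfies
$$\tilde\xi=(1-f)\cdot\big((\delta_0+\tilde\xi)*\mu'\big).$$
By (5.1), $\xi$ satisfies the same equation. Hence $|\xi-\tilde\xi|\le|\xi-\tilde\xi|*\mu'^{*n}$ for all $n$. Since $\mu'^{*n}([0,t])\to0$ for every $t$, we get $\tilde\xi=\xi$. The next marked point thus has law $f\cdot(\mu+\xi)=\mu$. The construction starts afresh at that point, so the marked points form a $\mu$-renewal process. ∎

*Proof of Theorem 1.2.* The gamma law has shape $\kappa=\sigma^{-2}\le4$. Its scale plays no role in Proposition 5.1, so we take $\mathcal L(z)=w^{-\kappa}$ with $w=1+z$. Then
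$$G(z)=\kappa\,\frac{Q_\kappa(w)}w,\qquad Q_\kappa(w)=\frac{w-1}{w^\kappa-1}.$$
It suffices to show that $Q_\kappa(w)/w$ is CM in $w$. (For $\kappa\le2$ this also follows from Simon's work on Mittag-Leffler functions [14, Theorem A].)

*Case $1\le\kappa\le2$.* The function $1/Q_\kappa(w)=\kappa\int_0^1(1-r+rw)^{\kappa-1}dr$ is a positive Bernstein function. So $Q_\kappa$ is CM, and hence so is $Q_\kappa/w$.

*Case $2<\kappa\le4$.* With $v=w^{\kappa/4}$ we have
$$\frac{Q_\kappa(w)}w=Q_{\kappa/2}(w)\cdot w^{\kappa/4-1}\cdot\frac1{v(1+v^2)} .$$
The first factor is CM by the previous case, and the second because $\kappa\le4$. The third is CM because $v$ is a Bernstein function of $w$ and
$$\frac1{v(1+v^2)}=\int_0^\infty e^{-vt}(1-\cos t)\,dt .$$

*Case $0<\kappa<1$.* With the Bernstein function $v=w^\kappa$ we have
$$\frac{Q_\kappa(w)}w=\frac1{\kappa v}\int_0^1\Big(r+\frac{1-r}v\Big)^{1/\kappa-1}dr .$$
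The integrand is CM in $v$, since $\log(1+c/v)=\int_0^\infty e^{-vt}(1-e^{-ct})\,dt/t$ is CM for $c>0$.

Proposition 5.1 now provides the coupling. Drive two copies of the neuron by the coupled trains, from the same initial state. Since $g$ is increasing and $g\le\mathrm{id}$, the lifted phase of the copy with more input spikes never exceeds that of the other. Hence $\nu(\lambda')\le\nu(\lambda)$. ∎

**Remark 5.2.** For $\kappa>4$ the function $G$ is not CM. It is analytic at every real $z>-1$, but has poles at $z=e^{\pm2\pi i/\kappa}-1$, whose real part exceeds $-1$. This is impossible for the Laplace transform of a positive measure, which by Landau's theorem is singular at its abscissa of convergence whenever that is finite.

## 6 Modifications needed for modulated input

Let $\lambda$ be a rate profile of period $\tau$, and let $X(0)=0$. By monotonicity and the stationarity of $N$, the sequence $\mathbb EX(n\tau)+1$ is subadditive. Hence $\nu[\lambda]=\lim\mathbb EX(t)/t$ exists, and by monotonicity it is the same for all initial states.

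If $N$ is Poisson and $\lambda\le\tilde\lambda$, then the input for $\tilde\lambda$ is obtained from that for $\lambda$ by adding an independent Poisson process. Theorem 1.3(a) follows by the comparison at the end of the last proof.

For part (b), we first find a counting event that becomes less likely when extra time is inserted into $N$. We then choose a profile that makes the neuron test for this event. Let $\mathcal U$ be the class of finite unions of bounded intervals $(t,t']$.

**Proposition 6.1.** *If the spike train $N$ is not Poisson, then there are sets $A\subset(-\infty,0]$ and $B\subset(0,\infty)$ in $\mathcal U$, a number $\delta>0$ and an integer $n\ge1$ such that*
$$\theta:=\mathbb P\big(N(A\cup B)\ge n\big)-\mathbb P\big(N(A\cup(B+\delta))\ge n\big)>0 .$$

*Proof.* Suppose all these differences are non-positive. Their sum over $n$ is zero, since both counts have mean $|A|+|B|$. Hence they all vanish.

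Write $v(U)=\mathbb P(N(U)=0)$. The case $n=1$ gives $v(A\cup B)=v(A\cup(B+\delta))$ for all $\delta>0$. We average over $\delta\in(0,R)$ and let $R\to\infty$. By ergodicity,
$$v(A\cup B)=v(A)\,v(B).$$
By stationarity, this holds whenever $A$ lies to the left of $B$. The function $t\mapsto v((0,t])$ is thus multiplicative. It is also monotone and at least $1-t$, so it equals $e^{-ct}$ for some $c$. Therefore $v(U)=e^{-c|U|}$ for all $U\in\mathcal U$. By Rényi's theorem [12], a simple point process with these void probabilities is Poisson. ∎

*Proof of Theorem 1.3(b).* Take $A,B,\delta,n,\theta$ from Proposition 6.1, and choose $R$ with $A\cup B\subset(-R,R]$. Cut $(-R,R]$ at zero and at the endpoints of $A$ and $B$, and insert an additional interval of length zero at the origin. This gives consecutive intervals of lengths $l_1,\dots,l_m$. Call an index *counted* if its interval is non-empty and lies in $A\cup B$.

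Define $\tilde l_1,\dots,\tilde l_m$ in the same way, but give the inserted interval length $\delta$. These intervals fill $(-R,R+\delta]$, and those with counted indices have union $A\cup(B+\delta)$.

*The profiles.* Put $Z_1=Z(1/2)$. We choose, in this order:

- $\eta>0$ with $6\eta(m+2)<\theta$;
- $n_0$ with $\mathbb P\big(N((-R,R+\delta])>n_0\big)\le\eta$;
- $x_0\in(0,1/2)$ with $n_0Z(x_0)\le Z_1/4$, which is possible since $Z(0)=0$;
- any $\varepsilon$ that is sufficiently small in terms of $F$ and the preceding data;
- an integer $b$ with $(1-\varepsilon)^b\le\varepsilon^2$, and $M$ with $\mathbb P\big(N((0,M])<b\big)\le\eta$, which is possible by ergodicity.

Let $x_j=1/2$ if $j$ is counted, and $x_j=x_0$ otherwise. Both profiles have period
$$\tau=m+1+\varepsilon Z_1\big(n-\tfrac12\big)<m+2 .$$
On $(0,\tau]$ we set
$$\lambda=\frac M{\varepsilon^2}\,\mathbf 1_{(0,\varepsilon^2]}+\sum_{j=1}^m\frac{l_j}{\varepsilon^2}\,\mathbf 1_{(j+x_j,\ j+x_j+\varepsilon^2]} .$$
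We call the first pulse the *burst* and the others the *windows*. The profile $\tilde\lambda$ is defined with $\tilde l_j$ in place of $l_j$, so that $\lambda\le\tilde\lambda$.

*The response over one period.* Fix either profile and an arbitrary state at time zero. Let $n_c$ be the number of input spikes in the counted windows. By stationarity, it has the law of $N(A\cup B)$ for $\lambda$ and that of $N(A\cup(B+\delta))$ for $\tilde\lambda$. With probability at least $1-2\eta$, the burst contains at least $b$ spikes and the windows together contain at most $n_0$. We work on this event. The implied constants below do not depend on $\varepsilon$, $b$ or $M$.

After the burst,
$$V(\varepsilon^2)\le(1-\varepsilon)^b+\varepsilon^2\max F=O(\varepsilon^2).$$
Subtracting an integer from $X$, we may assume $0\le X(\varepsilon^2)=O(\varepsilon^2)$. At most $n_0$ further spikes arrive before time $\tau$, so the delay $t-X(t)$ remains $O(\varepsilon)$. A spike in the $j$-th window therefore finds the neuron at phase $x_j+O(\varepsilon)\in(0,1)$. By (2.1), it adds $\varepsilon Z(x_j)+O(\varepsilon^2)$ to the delay. By the choice of $x_0$,
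$$X(\tau)=m+1+\varepsilon Z_1\big(n-\tfrac12-n_c-r\big)+O(\varepsilon^2)\qquad\text{with }0\le r\le\tfrac14 .$$

The bracket is at least $1/4$ if $n_c<n$, and at most $-1/2$ if $n_c\ge n$. For small $\varepsilon$, the value $X(\tau)$ thus lies in $(m+1,\,m+2-\varepsilon^2)$ in the first case and in $(m,\,m+1-\varepsilon^2)$ in the second. In neither case can the neuron fire during the next burst. So the number of output spikes in $(\varepsilon^2,\tau+\varepsilon^2]$ equals
$$m+1-\mathbf 1_{\{n_c\ge n\}} .$$

*Conclusion.* Outside the event considered, this number lies between $0$ and $m+2$, because output spikes are at least one time unit apart. By the stationarity of $N$, the same analysis applies to every period. It follows that
$$\Big|\tau\nu[\lambda]-(m+1)+\mathbb P\big(N(A\cup B)\ge n\big)\Big|\le2\eta(m+2).$$
The same estimate holds for $\tilde\lambda$, with $B+\delta$ in place of $B$. Subtracting the two, we obtain
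$$\tau\big(\nu[\tilde\lambda]-\nu[\lambda]\big)\ge\theta-4\eta(m+2)>0 .$$
This completes the proof. ∎
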